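\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\V}{\mathbf{V}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\scrF}{\mathscr{F}}
\newcommand{\scrG}{\mathscr{G}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\sfX}{\mathsf{X}}
\newcommand{\sfY}{\mathsf{Y}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\nquad}{n_{\mathsf{quad}}}
\newcommand{\nmult}{n_{\mathsf{mult}}}
\newcommand{\nnorm}{n_{\mathsf{norm}}}
\newcommand{\kmix}{k_{\mathsf{mix}}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
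\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Sharp Rates for Dependent Least Squares:\\A Proof by One Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ziemann, Tu, Pappas and Matni (2024) bound the error of least squares over a weakly sub-Gaussian class, trained on $\beta$-mixing data, by a rate in which the mixing time affects only the burn-in. Their proof combines a truncation argument with two applications of a mixed-tail chaining theorem. We give a short, self-contained proof that uses neither. One union bound makes Bernstein's inequality hold on every link of a chain. Summing over the links controls the noise, and the triangle inequality over the same links bounds the empirical norm from below, so no quadratic process has to be analyzed. The argument also reduces the burn-in. The theorem as printed needs three corrections to its hypotheses, and we show by counterexamples that it is false without any one of them. We prove the corrected theorem for all parameter values, with the original conclusion and the original quadratic burn-in.
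\end{abstract}

\tableofcontents

\section{Introduction}

Data from time series and control systems are dependent, whereas the sharpest results for regression, such as those of \citet{lecue2013} and \citet{mendelson2014}, assume independence. The classical bridge between the two is blocking \citep{bernstein1927,yu1994}. The sample is cut into blocks of length $k$, and alternate blocks are treated as independent. Used naively, this replaces the sample size $n$ by $n/k$. Martingale methods avoid the loss \citep{simchowitz2018,ziemann2022}, but they require a well-specified model.

For a single sum, Bernstein's inequality avoids the loss too. If $V_{1:n}$ are centered, bounded by $b$, and form iid blocks of length $k$, then with probability at least $1-\delta$
\[
\frac1n\sum_{i=1}^n V_i\lesssim \sqrt{\V\Big(\frac1{\sqrt k}\sum_{i=1}^kV_i\Big)\frac{\log(1/\delta)}{n}}+\frac{kb\log(1/\delta)}{n},
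\]
where $\V$ is the variance. The factor $k$ multiplies only the term of higher order. \citet{ziemann2023} exploited this for linear regression. \citet{ztpm}, henceforth ZTPM, extended it to general hypothesis classes. This paper gives an elementary proof of their main theorem.

\subsection{Contribution}\label{sec:contribution}

Let $(X,Y)_{1:n}$ be stationary, with $X_i\in\sfX$ and $Y_i$ in a Hilbert space $\sfY$. For a class $\scrF$ of functions $\sfX\to\sfY$, let
\[
\widehat f\in\argmin_{f\in\scrF}\sum_{i=1}^n\|f(X_i)-Y_i\|^2,\qquad
f_\star\in\argmin_{f\in\scrF}\E\|f(X)-Y\|^2,\qquad W_i\triangleq Y_i-f_\star(X_i).
\]
The class is \emph{realizable} if $\E[W_i\mid X_i]=0$. Its star-hull, and the sphere of radius $r$ in it, are
\[
\scrF_\star\triangleq\{\rho(f-f_\star):f\in\scrF,\ \rho\in[0,1]\},\qquad
T_r\triangleq\{g\in\scrF_\star:\|g\|_{L^2}=r\}.
\]

\paragraph{Informal version of Theorem~\ref{thm:main}.}
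\emph{Let $\scrF$ be convex or realizable, and suppose that $\|h\|_{\Psi_p}\le L\|h\|_{L^2}^\eta$ on $\scrF_\star-\scrF_\star$. Let $r_\star$ be a critical radius, determined by the complexity of $T_r$ and the variance of the noise. Past a burn-in, with probability at least $1-3\delta$,}
\[
\|\widehat f-f_\star\|_{L^2}^2\lesssim r_\star^2+\frac{(\textnormal{weak variance})\times\log(1/\delta)}{n}.
\]

This is Theorem 3.1 of ZTPM with the following three corrections to its hypotheses.\footnote{Numbered references to ZTPM follow the arXiv version. The notation is defined in Sections~\ref{sec:prelim} and~\ref{sec:processes}.} Each restores a quantity on which their own argument relies.
\begin{enumerate}
\item[(C1)] In the critical radius, the weak variance is taken over $T_r-T_r$ in place of $T_r$. Their Lemma 2.2 involves the variance of a difference, which their Lemma B.1 replaces by the variance over $T_r$. In the conclusion we keep the variance over $T_r$, as printed.
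\item[(C2)] In the multiplier burn-in, $\gamma_1(T_r,d^\eta)$ replaces $\gamma_\eta(T_r,d)$. The proof of their Theorem 2.1 arrives at the former and bounds it by the latter. For $\eta<1$ this bound fails on small sets, since the two are homogeneous of degrees $\eta$ and $1$.
\item[(C3)] The $\beta$-mixing coefficient is the usual one, which compares the past with the whole future. Their Definition 2.3 involves a single future observation, which is not enough for blocking.
\end{enumerate}
Correction (C1) changes nothing when $\scrF$ is a linear space, (C2) when $\eta=1$, and (C3) when the data form a Markov chain. In general none can be omitted: Section~\ref{sec:examples} shows that the theorem is false if only two of them are made.

\subsection{Proof Outline}

As in \citet{mendelson2014}, optimality of $\widehat f$ reduces the theorem to bounding two quantities uniformly over $T_r$, the first from above and the second from below:
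\[
M_n(g)\triangleq\frac1n\sum_{i=1}^n\big(\langle W_i,g(X_i)\rangle-\E\langle W,g(X)\rangle\big),\qquad
\|g\|_n\triangleq\Big(\frac1n\sum_{i=1}^n\|g(X_i)\|^2\Big)^{1/2}.
\]
ZTPM bound $M_n$ by the mixed-tail chaining theorem of \citet{dirksen2015}. For the lower bound, they truncate $g$, estimate the increments of the truncated squares in two further metrics, apply the chaining theorem again, and convert the result back to $L^2$.

We use only that $M_n$ is linear and that $\|\cdot\|_n$ is a seminorm. Approximate $g$ by points $g_m$ of finite nets, so that $g=g_j+\sum_{m\ge j}(g_{m+1}-g_m)$ for every $j$. Then
\begin{equation}\label{eq:triangle}
|M_n(g)|\le |M_n(g_j)|+\sum_{m\ge j}|M_n(g_{m+1}-g_m)|,\qquad
\|g\|_n\ge\|g_j\|_n-\sum_{m\ge j}\|g_{m+1}-g_m\|_n.
\end{equation}
The proof has three steps.
\begin{itemize}
\item For independent blocks, Bernstein's inequality and one union bound control every term on the right-hand sides of \eqref{eq:triangle}.
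\item On that event we sum the terms. For $M_n$ we start at $2^j\approx\log(1/\delta)$. For $\|\cdot\|_n$ we start at the finest net on which Bernstein's inequality still gives $\|g_j\|_n\approx r$.
\item The minimizer $\widehat f$ does at least as well as $f_\star$ on the odd blocks or on the even blocks. Hence mixing is needed only once, at the very end.
\end{itemize}
The proof occupies Appendices~\ref{app:pointwise}--\ref{app:finish} and relies on no external result beyond the inequalities of H\"older, Minkowski and Markov.

\subsection{Further Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. Norms of a function $h$ are those of the random variable $\|h(X)\|$, and $d$ is the $L^2$ distance. Let $\|Z\|_{\Psi_p}\triangleq\sup_{m\ge1}m^{-1/p}\|Z\|_{L^m}$ and $\V_{2q}(Z)\triangleq\|Z-\E Z\|_{L^{2q}}^2$. Throughout, $p\in[2,\infty]$, and $q\in[1,\infty)$ has H\"older conjugate $q'$. When $p=\infty$, every power with exponent $1/p$ or $2/p$ is read as $1$, so $q=1$ is allowed. We assume that $(q')^{1/p}$ and $\|W\|_{\Psi_p}$ are finite, as they appear in the burn-in.

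Suprema over $T_r$ require the usual separability convention, which ZTPM leave implicit. We assume that $T_r$ has a countable subset $T_r'$ such that every $g\in T_r$ is the limit, pointwise and in $L^2$, of a sequence in $T_r'$.

\paragraph{Talagrand's functionals.}
A sequence $(A_m)_{m\ge0}$ of subsets of $T$ is admissible if $|A_0|=1$ and $|A_m|\le2^{2^m}$. For $\alpha>0$ and $\eta\in(0,1]$, taking the infimum over admissible sequences,
\[
\gamma_\alpha(T,d^\eta)\triangleq\inf_{(A_m)}\sup_{g\in T}\sum_{m\ge0}2^{m/\alpha}d(g,A_m)^\eta.
\]

\section{Bernstein's Inequality, Chains and Empirical Processes}\label{sec:processes}

Our only concentration tool is the following form of Bernstein's inequality. The use of H\"older's inequality that produces the $2q$-variance is due to \citet{maurer2021}.

\begin{lemma}[Bernstein's Inequality]\label{lem:bernstein}
Let $\xi_1,\dots,\xi_N$ be iid copies of a real random variable $\xi$ with $\|\xi\|_{\Psi_{p/2}}\le b$. For every $u>0$, with probability at least $1-2e^{-u}$,
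\[
\Big|\frac1N\sum_{i=1}^N\xi_i-\E\xi\Big|\le2\sqrt{\frac{\V_{2q}(\xi)\,u}{N}}+2e(q')^{2/p}\,\frac{bu}{N}.
\]
\end{lemma}

The next two definitions are those of ZTPM.

\begin{definition}[Weakly sub-Gaussian Class]
Let $L\ge1$ and $\eta\in(0,1]$. A class $\scrG$ is $(L,\eta)$-$\Psi_p$ if $\|h\|_{\Psi_p}\le L\|h\|_{L^2}^\eta$ for all $h\in\scrG$.
\end{definition}

\begin{definition}[Weak Variance]
For a block length $k$ and a class $\scrG$, with $\sup\emptyset=0$,
\[
\V_{2q}(\scrG)\triangleq\sup_{h\in\scrG,\ \|h\|_{L^2}>0}\V_{2q}\bigg(\frac1{\sqrt k}\sum_{i=1}^k\frac{\langle W_i,h(X_i)\rangle}{\|h\|_{L^2}}\bigg).
\]
\end{definition}

Until Section~\ref{sec:mixing} we suppose that the sample consists of $N=n/k$ \emph{independent} copies of the stationary block $(X,Y)_{1:k}$. Applied to block averages, Lemma~\ref{lem:bernstein} controls both quantities of interest at a fixed function.

\begin{lemma}[Pointwise Control]\label{lem:pointwise}
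Let $\|h\|_{\Psi_p}<\infty$ and $u>0$. With probability at least $1-4e^{-u}$,
\begin{align}
|M_n(h)|&\lesssim\|h\|_{L^2}\sqrt{\frac{\V_{2q}(\{h\})\,u}{n}}+(q')^{2/p}\|W\|_{\Psi_p}\|h\|_{\Psi_p}\frac uN,\label{eq:ptM}\\
\big|\|h\|_n-\|h\|_{L^2}\big|&\lesssim\|h\|_{\Psi_p}\sqrt{\frac uN}\,\log^{1/p}\Big(e+\frac Nu\Big).\label{eq:ptN}
\end{align}
\end{lemma}

Now fix $\delta\in(0,1/3]$ and $r>0$, and write $T=T_r$. Suppose that $\scrF_\star-\scrF_\star$, which contains both $T$ and $T-T$, is $(L,\eta)$-$\Psi_p$. Suppose also that $T\neq\emptyset$ and $\gamma_2(T,d^\eta)<\infty$.

Choose three admissible sequences that attain $\gamma_2(T,d)$, $\gamma_1(T,d^\eta)$ and $\gamma_2(T,d^\eta)$ within a factor $2$, and let $G_m$ be the union of their $m$th sets. For $g\in T$, let $g_m$ be a nearest point of $G_m$. Both $g_m$ and the link $g_{m+1}-g_m$ belong to the finite set
\[
H_m\triangleq G_m\cup(G_{m+1}-G_m).
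\]

\begin{lemma}[The Good Event]\label{lem:event}
There is an event $\calE$ of probability at least $1-\delta$ on which:
\begin{enumerate}
\item[(i)] \eqref{eq:ptM} and \eqref{eq:ptN} hold with $u=2^{m+3}$ whenever $2^m\ge\log(1/\delta)$ and $h\in H_m$;
\item[(ii)] \eqref{eq:triangle} holds for all $g\in T_r'$ and $j\ge0$.
\end{enumerate}
\end{lemma}

The next two results are deterministic consequences of $\calE$.

\subsection{The Multiplier Process}

Inserting \eqref{eq:ptM} into the first inequality of \eqref{eq:triangle} gives the following.

\begin{theorem}\label{thm:mult}
On $\calE$, every $g\in T$ satisfies
\begin{multline*}
|M_n(g)|\lesssim\sqrt{\frac{\V_{2q}(T-T)}{n}}\,\gamma_2(T,d)+r\sqrt{\frac{\V_{2q}(T)\log(1/\delta)}{n}}\\
+\frac{(q')^{2/p}Lk\|W\|_{\Psi_p}}{n}\big(\gamma_1(T,d^\eta)+r^\eta\log(1/\delta)\big).
\end{multline*}
\end{theorem}

\subsection{The Empirical Norm}

Define
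\begin{equation}\label{eq:nnorm}
\begin{gathered}
K\triangleq2Lr^{\eta-1},\qquad\ell\triangleq\log^{1/p}(eK),\qquad D\triangleq r^{-\eta}\gamma_2(T,d^\eta)+\sqrt{\log(1/\delta)},\\
\nnorm(r)\triangleq k\,(K\ell D)^2.
\end{gathered}
\end{equation}
Any $g\in T$ has $r\le\sqrt2\|g\|_{\Psi_p}\le\sqrt2Lr^\eta$. Hence $K\ge1$ and $1\le\ell\le\sqrt K$. Inserting \eqref{eq:ptN} into the second inequality of \eqref{eq:triangle} gives the lower bound.

\begin{theorem}[Lower Uniform Law]\label{thm:lower}
There is a universal constant $c$ such that, if $n\ge c\,\nnorm(r)$, then on $\calE$ every $g\in T$ satisfies $\|g\|_n\ge r/2$.
\end{theorem}

\subsection{$\beta$-Mixing Processes}\label{sec:mixing}

We now return to a general stationary sample $Z_{1:n}=(X,Y)_{1:n}$.

\begin{definition}\label{def:beta}
With $\|\mu-\nu\|_{\mathsf{TV}}=\sup_A|\mu(A)-\nu(A)|$, the $\beta$-mixing coefficients are
\[
\beta(k)\triangleq\sup_{1\le t\le n-k}\big\|\sfP_{(Z_{1:t},Z_{t+k:n})}-\sfP_{Z_{1:t}}\otimes\sfP_{Z_{t+k:n}}\big\|_{\mathsf{TV}}.
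\]
\end{definition}

These coefficients are nonincreasing in $k$. The coefficient printed in ZTPM has $Z_{t+k}$ in place of $Z_{t+k:n}$.

\section{The Main Result}

We first specify the burn-in. As in ZTPM, $\nquad(r)$ is the least $n\in\N$ such that
\begin{multline}\label{eq:nquad}
\sqrt{\frac kn}\,L^{7/4}r^\eta\Lambda\Big(\gamma_{\frac{1+3\eta}{2}}(T_r,d)+r^{\frac{1+3\eta}{4}}\sqrt{\log(1/\delta)}\Big)\\
+\frac kn\,L^2(q')^{1/p}r^\eta\Lambda\Big(\gamma_\eta(T_r,d)+r^\eta\log(1/\delta)\Big)\le r^2,
\end{multline}
where $\Lambda\triangleq\log^{1/p}\big(4^{2/p+1/2}L/\min\{r,1\}\big)$.\footnote{ZTPM derive this expression for $r\le1$, the range of their Theorems 2.1 and 2.2, and there it agrees with ours. The minimum extends it to all $r>0$. Without it, $\Lambda$ would vanish at $p=2$, $r=8L$, and noiseless Gaussian linear regression in dimension larger than $n$ would meet the burn-in.} Further, let
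\begin{equation}\label{eq:nmult}
\begin{aligned}
\nmult(r)&\triangleq(q'e)^{2/p}Lk\|W\|_{\Psi_p}\,r^{-2}\big(\gamma_1(T_r,d^\eta)+r^\eta\log(1/\delta)\big),\\
\kmix&\triangleq\min\{k\le n:(n/k)\beta(k)\le\delta\}.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:main}
There are universal constants $c_1,c_2,c_3>0$ with the following property. Let $\delta\in(0,1)$, let $\scrF$ be convex or realizable, and let $\scrF_\star-\scrF_\star$ be $(L,\eta)$-$\Psi_p$. Let $(X,Y)_{1:n}$ be stationary, and let $k\ge\kmix$ divide $n/2$. Suppose that $r_\star>0$ solves
\begin{equation}\label{eq:crit}
r\ge c_1\sqrt{\V_{2q}(T_r-T_r)}\;\frac{\gamma_2(T_r,d)}{r\sqrt n}
\end{equation}
and that $n\ge c_3\max\{\nquad(r_\star),\nmult(r_\star)\}$. Then with probability at least $1-3\delta$,
\begin{equation}\label{eq:main}
\|\widehat f-f_\star\|_{L^2}^2\le c_2\Big(r_\star^2+\V_{2q}(T_{r_\star})\frac{\log(1/\delta)}{n}\Big).
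\end{equation}
The same holds with $\nnorm$ in place of $\nquad$.
\end{theorem}

ZTPM state \eqref{eq:main} with probability $1-4\delta$. We prove the version with $\nnorm$, which is the stronger one by the following deterministic comparison.

\begin{lemma}\label{lem:compare}
If $\scrF_\star-\scrF_\star$ is $(L,\eta)$-$\Psi_p$, $T_r\ne\emptyset$ and $\delta\le1/3$, then $\nnorm(r)\lesssim\nquad(r)$.
\end{lemma}

For example, when $\eta=1$, $\nnorm(r)$ is of order $kL^2\log^{2/p}(eL)\big(r^{-2}\gamma_2(T_r,d)^2+\log(1/\delta)\big)$. In $\nquad(r)$ the factor $L^2$ becomes $L^{7/2}$, and there is an additional $\gamma_1$ term.

\subsection{Further Comparison to Related Work}

The theorem, the notion of a weakly sub-Gaussian class, and the plan of chaining Bernstein's inequality over blocks are due to ZTPM. We know of no proof of the theorem other than theirs. Our bound on $M_n$ is the standard generic chaining argument \citep{talagrand2005}, started at a level that depends on $\delta$ as in \citet{dirksen2015} and \citet{mendelson2016}. It is especially short here because all the distances involved are powers of $d$, so one nearest point serves all the functionals.

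The main simplification is in the lower bound. Applying the triangle inequality for $\|\cdot\|_n$ along a chain is an idea of \citet{klartag2005} and \citet[Lemma 1.5]{mpt2005}; see also \citet{bednorz2014}. \citet{mpt2005} use it at the levels where $2^m$ exceeds the sample size, and chain the squared process over the intermediate levels. Estimate \eqref{eq:ptN} is centered at $\|h\|_{L^2}$ and remains accurate for $u\ll N$. Since we need only $\|g\|_n\ge r/2$, this lets us drop the intermediate step. The estimate itself is a relative of the bounds of \citet{jeong2020}, who obtain a $K\sqrt{\log K}$ dependence on the sub-Gaussian constant $K$ from a refined Bernstein inequality.

Later work on dependent data addresses different statements. \citet{amorino2025} combine generic chaining with coupling and obtain bounds in terms of an effective sample size. \citet{brock2026} obtain a leading term of iid order, up to logarithms, for weighted risk minimization. They assume bounded losses, and use sup-norm covering numbers and $\rho$-mixing coefficients.

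\section{Examples Showing that the Corrections Are Necessary}\label{sec:examples}

This section is not used in the proof of Theorem~\ref{thm:main}. Each example undoes one correction and keeps the other two. It then shows, for any given $c_1,c_2,c_3$, that \eqref{eq:main} can fail with probability greater than $4\delta$.

Throughout, $p=\infty$, $q=L=1$, $f_\star=0$, the class is realizable, and $C$ denotes constants that depend only on $c_1,c_2,c_3$. We use two standard estimates for a set of diameter $\Delta$ and $\alpha\in[1/2,2]$. If the set lies in Euclidean $\R^J$, then $\gamma_\alpha\lesssim\Delta J^{1/\alpha}$. If it has $J$ points, then $\gamma_\alpha\lesssim\Delta\log^{1/\alpha}J$.

\begin{proposition}[Necessity of (C1)]
Theorem~\ref{thm:main} is false with $\V_{2q}(T_r)$ in \eqref{eq:crit}.
\end{proposition}

\begin{proof}
Let $Y_i=(0,\xi_i)\in\R\times\R^J$, with $\xi_i$ iid uniform on $\{\pm1\}^J$. Let $\scrF$ consist of the constant functions with values in the convex cone $\{v=(a,w):a\ge0,\ \|w\|\le\|v\|/\sqrt J\}$. Take $k=\eta=1$ and $\delta=1/8$.

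Then $\V_2(T_r)=1/J$. The cap $T_r$ has diameter $2r/\sqrt J$, so $\gamma_2(T_r,d)\lesssim r$. Hence $r_\star=C/\sqrt{Jn}$ is allowed. For fixed $J$ we have $\nquad(r_\star)=O(1)$ and $\nmult(r_\star)=O(\sqrt n)$, so the burn-in holds for large $n$. Now \eqref{eq:main} asserts that $n\|\widehat f\|_{L^2}^2\le C/J$.

However, $\widehat f$ is the projection of the sample mean $(0,\bar\xi)$ on the cone, and has norm $\|\bar\xi\|/\sqrt J$. Thus $n\|\widehat f\|_{L^2}^2$ converges in law to $\chi_J^2/J$. For large $J$ this exceeds $C/J$ with probability greater than $1/2$.
\end{proof}

\begin{proposition}[Necessity of (C2)]
Theorem~\ref{thm:main} is false with $\gamma_\eta(T_r,d)$ in place of $\gamma_1(T_r,d^\eta)$ in \eqref{eq:nmult}.
\end{proposition}

\begin{proof}
Fix a large integer $s$, and put $J=(2s)^{2s}$ and $B=nJ^{-3/2}/s$. Take iid data with $X$ uniform on $\{1,\dots,J\}$. Independently of $X$, let $Y$ equal $B$ or $-B$ with probability $J/(2n)$ each, and $0$ otherwise. Let $\scrF=\{0,f_1,\dots,f_J\}$ with $f_j=J^{-1/2}\mathbf 1_{\{j\}}$, so that $\|f_j\|_{L^2}=1/J$. Every $h\in\scrF_\star-\scrF_\star$ has $\|h\|_{L^\infty}\le J^{-1/2}$ and $\|h\|_{L^\infty}\le J^{1/2}\|h\|_{L^2}$. Multiplying these shows that we may take $\eta=1/2$. Let $k=1$, $\delta=1/8$ and $r_\star=s^{-1/3}/J$.

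Both weak variances equal $\E Y^2=n/(Js)^2$. The right side of \eqref{eq:crit} is therefore at most $C\sqrt{\log J}/(Js)$, which is below $r_\star$ for large $s$. The number $\nquad(r_\star)$ is finite and does not depend on $n$. The uncorrected $\nmult(r_\star)$ is at most
\[
\frac{CB}{r_\star}\big(\log^2J+r_\star^{-1/2}\big)=Cn\big(s^{-2/3}J^{-1/2}\log^2J+s^{-1/2}\big).
\]
So the hypotheses hold if $s$, and then $n$, is large. The right side of \eqref{eq:main} is at most $Cs^{-2/3}J^{-2}<J^{-2}$, so \eqref{eq:main} forces $\widehat f=0$.

Let $n_j=|\{i:X_i=j\}|$ and $S_j=B^{-1}\sum_{i:X_i=j}Y_i$. Then $f_j$ has smaller empirical risk than $0$ exactly when $2S_j>sJn_j/n$. As $n\to\infty$, we have $Jn_j/n\to1$ in probability. Also, $S_1,\dots,S_J$ converge jointly in law to independent copies of the difference of two independent Poisson$(1/2)$ variables. Each copy is at least $s$ with probability at least $e^{-1}2^{-s}/s!\ge e^{-1}J^{-1/2}$. Hence $\limsup_n\Pr(\widehat f=0)\le\exp(-\sqrt J/e)<1/2$.
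\end{proof}

\begin{proposition}[Necessity of (C3)]
Theorem~\ref{thm:main} is false with $Z_{t+k}$ in place of $Z_{t+k:n}$ in Definition~\ref{def:beta}.
\end{proposition}

\begin{proof}
Let $\scrF$ consist of the real constants, so that $\eta=1$ and $\widehat f$ is the sample mean. With probability $1-1/k$, let $Y_{1:n}$ be iid uniform signs. With probability $1/k$, let it consist of iid uniform signs each repeated $k$ times, with a uniformly random phase. This process is stationary and $Y_{t+k}$ is independent of $Y_{1:t}$, so the uncorrected $\beta(k)$ is zero.

Both weak variances are at most $2$, so $r_\star=C/\sqrt n$ is allowed. For fixed $k$ and $\delta=1/(8k)$ the burn-in is $O(\sqrt n)$, and \eqref{eq:main} asserts that $n\widehat f^{\,2}\le C\log(8k)$. Conditionally on the second case, however, $n\widehat f^{\,2}$ converges in law to $k\chi_1^2$. The failure probability is thus asymptotically at least $k^{-1}\Pr(k\chi_1^2>C\log(8k))$. For large $k$ this exceeds $1/(2k)=4\delta$.
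\end{proof}

\section{Summary}

Once its hypotheses are corrected, the rate of ZTPM follows from the scalar Bernstein inequality, one union bound and the two triangle inequalities \eqref{eq:triangle}. Working with the empirical norm in place of its square removes the truncation and the quadratic process, and yields a smaller burn-in.

\appendix

\section{Pointwise Estimates}\label{app:pointwise}

\begin{proof}[Proof of Lemma~\ref{lem:bernstein}]
We may assume $b>0$. Put $\zeta=\xi-\E\xi$, $v=\V_{2q}(\xi)$ and $B=2e(q')^{2/p}b$. For $j\ge1$, H\"older's inequality together with $p\ge2$ and $j^j\le e^jj!$ gives
\[
\E|\zeta|^{j+2}\le v\,\|\zeta\|_{L^{jq'}}^j\le v\,\big(2b(q')^{2/p}j\big)^j\le v\,j!\,B^j.
\]
Also $\E\zeta^2\le v$. So for $0<\lambda\le1/B$,
\[
\E e^{\pm\lambda\zeta}\le1+\lambda^2v\sum_{j\ge0}\frac1{(j+1)(j+2)}\le e^{\lambda^2v}.
\]
By Markov's inequality, the deviation exceeds $\lambda v+u/(\lambda N)$ with probability at most $2e^{-u}$. Take $1/\lambda=B+\sqrt{Nv/u}$.
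\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pointwise}]
We may assume $\|h\|_{L^2}>0$. For \eqref{eq:ptM}, apply Lemma~\ref{lem:bernstein} to $\xi=k^{-1}\sum_{i\le k}\langle W_i,h(X_i)\rangle$. This variable satisfies $\V_{2q}(\xi)=\|h\|_{L^2}^2\V_{2q}(\{h\})/k$ and
\[
\|\xi\|_{L^m}\le\|W\|_{L^{2m}}\|h\|_{L^{2m}}\le2m^{2/p}\|W\|_{\Psi_p}\|h\|_{\Psi_p}.
\]

For \eqref{eq:ptN}, let $\xi=k^{-1}\sum_{i\le k}\|h(X_i)\|^2$. In the same way, $\|\xi\|_{\Psi_{p/2}}\le2\|h\|_{\Psi_p}^2$. Put
\[
x=u/N,\qquad s=2\log(e+1/x),\qquad\sigma=\|h\|_{L^2},\qquad\tau=(2s+4)^{1/p}\|h\|_{\Psi_p},\qquad t=\tau\sqrt x.
\]
It suffices to show that $y\triangleq|\|h\|_n-\sigma|\lesssim t$. We use Lemma~\ref{lem:bernstein} with the conjugate pair $(\bar q,s)$, $\bar q=s/(s-1)$, in place of $(q,q')$. Since $\frac1{2\bar q}=\frac{1-2/s}{2}+\frac{1+2/s}{2s+4}$ and $\|h\|_{L^{2s+4}}\le\tau$, H\"older's inequality gives
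\[
\tfrac12\sqrt{\V_{2\bar q}(\xi)}\le\big\|\,\|h(X)\|^2\big\|_{L^{2\bar q}}\le\sigma^{1-2/s}\tau^{1+2/s}
=x^{-1/s}\,\tau\,\sigma^{1-2/s}t^{2/s}\le\sqrt e\,\tau(\sigma+t).
\]
Hence, with probability at least $1-2e^{-u}$,
\[
y\,(\|h\|_n+\sigma)=\big|\|h\|_n^2-\sigma^2\big|\le4\sqrt e\,t(\sigma+t)+4et^2\le18\,t(\sigma+t).
\]
If $y>t$, then $\|h\|_n+\sigma\ge\max\{\sigma,y\}\ge(\sigma+t)/2$. So $y\le36t$ in all cases.
\end{proof}

\section{Controlling the Multiplier Process and the Empirical Norm}\label{app:chain}

For $g\in T$ write $d_m=\|g-g_m\|_{L^2}\le2r$. By the choice of $G_m$,
\begin{equation}\label{eq:sums}
\sum_m2^{m/2}d_m\le2\gamma_2(T,d),\qquad\sum_m2^md_m^\eta\le2\gamma_1(T,d^\eta),\qquad\sum_m2^{m/2}d_m^\eta\le2\gamma_2(T,d^\eta).
\end{equation}
By the triangle inequality and the assumption on the class,
\begin{equation}\label{eq:links}
\|g_m\|_{\Psi_p}\le Lr^\eta,\quad\|g_{m+1}-g_m\|_{L^2}\le d_m+d_{m+1},\quad\|g_{m+1}-g_m\|_{\Psi_p}\le L(d_m^\eta+d_{m+1}^\eta).
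\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:event}]
We have $|G_m|\le3\cdot2^{2^m}$, so $|H_m|\le12\cdot8^{2^m}$. By Lemma~\ref{lem:pointwise}, (i) fails with probability at most
\[
\sum_{2^m\ge\log(1/\delta)}48\,(8e^{-8})^{2^m}\le\sum_{2^m\ge\log(1/\delta)}e^{-2\cdot2^m}\le\frac{\delta^2}{1-\delta^2}\le\delta.
\]
Since $\gamma_2(T,d^\eta)<\infty$, each $g$ has $\sum_md_m<\infty$. Thus, almost surely, $g_m(X_i)\to g(X_i)$ for all $i$ and all $g$ in the countable set $T_r'$. Together with $g_m\to g$ in $L^2$, this gives (ii).
\end{proof}

It suffices to prove Theorems~\ref{thm:mult} and~\ref{thm:lower} for $g\in T_r'$, since both conclusions pass to limits taken pointwise and in $L^2$.

\begin{proof}[Proof of Theorem~\ref{thm:mult}]
Choose $j$ with $\log(1/\delta)\le2^j\le2\log(1/\delta)$, and put $A=(q')^{2/p}L\|W\|_{\Psi_p}/N$. On $\calE$, \eqref{eq:ptM} and \eqref{eq:links} give, for $m\ge j$,
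\begin{align*}
|M_n(g_j)|&\lesssim\sqrt{\V_{2q}(T)/n}\;2^{j/2}r+A\,2^jr^\eta,\\
|M_n(g_{m+1}-g_m)|&\lesssim\sqrt{\V_{2q}(T-T)/n}\;2^{m/2}(d_m+d_{m+1})+A\,2^m(d_m^\eta+d_{m+1}^\eta).
\end{align*}
Add these as in \eqref{eq:triangle} and use \eqref{eq:sums}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $c=\e^{-4}$, where $\e\in(0,1)$ is a universal constant chosen below. Then $\sqrt N\ge K\ell D/\e^2$. Let $j$ be the least integer with $2^{j/2}\ge\e\sqrt N/(K\ell)$, so that
\begin{equation}\label{eq:level}
D/\e\le2^{j/2}\le\sqrt2\,\e\sqrt N/(K\ell).
\end{equation}
In particular $2^j\ge\log(1/\delta)$. For $m\ge j$ we have $N/2^m\le(K\ell/\e)^2\le K^3/\e^2$, and
\[
\log(e+K^3/\e^2)\le3\log(eK/\e)\le(3/\e)\log(eK).
\]
So at these levels the logarithmic factor in \eqref{eq:ptN} is at most $\ell\sqrt{3/\e}$. On $\calE$, \eqref{eq:triangle}, \eqref{eq:ptN} and \eqref{eq:links} now give, with a universal $C$ that does not depend on $\e$,
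\[
\|g\|_n\ge r-2\sum_{m\ge j}d_m-\frac{C\ell L}{\sqrt{\e N}}\Big(2^{j/2}r^\eta+\sum_{m\ge j}2^{m/2}d_m^\eta\Big).
\]
By \eqref{eq:sums} and \eqref{eq:level}, the last sum is at most $2r^\eta D\le2\e\,2^{j/2}r^\eta$. Since $d_m\le2r^{1-\eta}d_m^\eta$, this also gives $\sum_{m\ge j}d_m\le4\e r$. Using $Lr^\eta=Kr/2$ and the upper bound in \eqref{eq:level}, we obtain
\[
\|g\|_n\ge r\big(1-8\e-3C\sqrt\e\big).
\]
This is at least $r/2$ for small enough $\e$.
\end{proof}

\section{Finishing the Proof of Theorem~\ref{thm:main}}\label{app:finish}

Write $r=r_\star$ and take $c_1=1$. We may assume $\delta\le1/3$. We may also assume $T_r\ne\emptyset$, since otherwise all of $\scrF$ lies within distance $r$ of $f_\star$. By Lemma~\ref{lem:compare}, proved below, it suffices to treat the case $n\ge c_3\max\{\nnorm(r),\nmult(r)\}$. In particular, $\gamma_2(T_r,d^\eta)<\infty$.

\paragraph{Blocking.}
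This step is the argument of \citet{yu1994}. Cut the sample into $n/k$ blocks of length $k$. The odd blocks and the even blocks form two half-samples of size $n'=n/2$. Within a half-sample, the joint law of the first $i+1$ blocks is within $\beta(k)$, in total variation, of the law of the first $i$ blocks times $\sfP_{Z_{1:k}}$. By induction, each half-sample is within $(n'/k)\beta(k)\le\delta/2$ of a sample with independent blocks.

View the event $\calE$ of Lemma~\ref{lem:event}, for sample size $n'$, as a subset of $(\sfX\times\sfY)^{n'}$. Both half-samples lie in $\calE$ with probability at least $1-2(\delta+\delta/2)=1-3\delta$. Suppose from now on that they do.

\paragraph{The basic inequality.}
Let $h=\widehat f-f_\star$ and $R=\|h\|_{L^2}$. If $R\le r$ we are done. Otherwise $g=(r/R)h\in T_r$.

On at least one half-sample, the empirical risk of $\widehat f$ is at most that of $f_\star$. Compute $\|\cdot\|_{n'}$ and $M_{n'}$ on that half. For every $f\in\scrF$ we have $\E\langle W,(f-f_\star)(X)\rangle\le0$. In the convex case this is first-order optimality of $f_\star$, and in the realizable case it holds with equality. Expanding the squares therefore gives $\|h\|_{n'}^2\le2M_{n'}(h)$. For $c_3$ large enough, Theorem~\ref{thm:lower} applies and yields
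\[
\frac{R^2}{4}\le\frac{R^2}{r^2}\|g\|_{n'}^2\le\frac{2R}{r}M_{n'}(g).
\]
Hence, by Theorem~\ref{thm:mult},
\[
R\le\frac{8M_{n'}(g)}{r}\lesssim\sqrt{\V_{2q}(T_r-T_r)}\,\frac{\gamma_2(T_r,d)}{r\sqrt n}+\sqrt{\frac{\V_{2q}(T_r)\log(1/\delta)}{n}}+r\,\frac{\nmult(r)}{n}.
\]
The first term is at most $r$ by \eqref{eq:crit}, and the last is at most $r$ by the burn-in. Squaring gives \eqref{eq:main}.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:compare}}

We may assume that $n\triangleq\nquad(r)$ is finite. Put $T=T_r$, $\alpha=(1+3\eta)/2$ and $a=8\sqrt{n/k}/(K\ell)$. By \eqref{eq:nnorm}, we must show that $D\lesssim a$.

Since $2L/\min\{r,1\}\ge\max\{K,2\}$, we have $\ell\le2\Lambda$. Each of the four terms on the left of \eqref{eq:nquad} is at most $r^2$. Using $L\ge1$ and $Lr^\eta=Kr/2$, the first three give
\[
\gamma_\alpha(T,d)\le ar,\qquad K^{3/4}\sqrt{\log(1/\delta)}\le a,\qquad\gamma_\eta(T,d)\le a^2K\ell\,r.
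\]
The second inequality shows that $1\le\sqrt{\log(1/\delta)}\le a$ and that $K\ell\le K^{3/2}\le a^2$. So $\gamma_\eta(T,d)\le a^4r$, and it remains to prove $r^{-\eta}\gamma_2(T,d^\eta)\lesssim a$.

Let $(A_m)$ and $(B_m)$ attain $\gamma_\alpha(T,d)$ and $\gamma_\eta(T,d)$ within a factor $2$. For $g\in T$ put $x_m=d(g,A_m\cup B_m)/r$. Then $\sum_m2^{m/\alpha}x_m\le2a$ and $x_m^\eta\le2a^{4\eta}2^{-m}$. Moreover,
\[
2^{m/2}x_m^\eta=\big(2^{m/\alpha}x_m\big)^\eta\big(2^{m/(4\alpha)}\big)^{1-\eta}\le2^{m/\alpha}x_m+2^{m/(4\alpha)}.
\]
Split the sum at $2^m=a^{4\alpha}$. Since $4\alpha\le8$,
\[
\sum_m2^{m/2}x_m^\eta\le2a+\sum_{2^m\le a^{4\alpha}}2^{m/(4\alpha)}+2a^{4\eta}\sum_{2^m>a^{4\alpha}}2^{-m/2}\lesssim a+a^{\eta-1}\lesssim a.
\]
The shifted sequence $A_0,\ A_0\cup B_0,\ A_1\cup B_1,\dots$ is admissible. Therefore
\[
r^{-\eta}\gamma_2(T,d^\eta)\le2+\sqrt2\,\sup_{g\in T}\sum_m2^{m/2}x_m^\eta\lesssim a,
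\]
which completes the proof.\hfill$\blacksquare$

\end{document}
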